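# AN UPPER BOUND THEOREM FOR PARAMETRIC CONVEX QUADRATIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the optimal value of a convex quadratic program with $n$ nonnegative variables and $m$ independent equality constraints when the right–hand side moves along a line. Degeneracy is allowed. The optimal value function is known to be piecewise quadratic, and we bound the number of its pieces by an explicit face count of a cyclic polytope. The bound is attained if $m\le 3$ or $m\ge n-2$. It is attained asymptotically if $m\le n/\log_2 n$, where the worst case is $(1-o(1))2^n$, and it is always correct within a factor $10^{\min\{m,\,n-m+1\}}$. In particular, a mean–variance frontier of $n$ assets without short sales or side constraints has at most $2^n-n-1$ pieces, and for any distinct expected returns some covariance matrix attains this number. We also disprove the assertion that the first or second derivative of the optimal value function fails to exist wherever the tripartition changes. We prove that assertion for all linear objective terms outside finitely many hyperplanes. Without this restriction, it is NP–hard to decide whether there is more than one piece.

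**Key words:** Quadratic Programming, Parametric Programming, Tripartitions, Upper Bound Theorem, Computational Complexity, Mean–Variance Portfolio Theory.

## 1 Introduction

This paper is about the optimal value function of a convex quadratic programming (CQP) problem whose right–hand side depends linearly on one parameter. Markowitz [13] met this function as the efficient frontier of a portfolio model and found it to be piecewise quadratic. Berkelaar, Jansen, Roos and Terlaky [3] described it without nondegeneracy assumptions, by means of the tripartition of the variables. Their Theorem 3.3 divides the parameter range into finitely many intervals, on each of which the tripartition is constant and the function is quadratic. Their Theorem 3.7 asserts that the tripartition changes precisely where the first or second derivative is missing. The approach was later extended to simultaneous perturbations by Ghaffari Hadigheh et al. [9], and to semidefinite problems (see Hauenstein et al. [11]).

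Finiteness is obtained in [3] from the fact that $n$ variables admit only $3^n$ tripartitions. Exponential examples are known in several settings. Murty [15] showed that a line can cross all $2^n$ cones of a linear complementarity problem, and Fathi [5] gave such worst–case examples with a symmetric positive definite matrix. These correspond to minimization over an orthant. Murty [16] also gave exponential examples in parametric linear programming (LP). Gärtner et al. [8] obtained order $2^{n/2}$ bends for a support vector machine with $n$ points, and Mairal and Yu [12] found the exact worst case $(3^p+1)/2$ for the Lasso with $p$ variables. Amenta and Ziegler [2] proved that, for fixed $d$, a planar projection of a $d$–polytope with $n$ facets can have order $n^{\lfloor d/2\rfloor}$ vertices. This settles the order of growth for parametric LP in fixed dimension. We know of no earlier determination of the worst case for CQP with a prescribed number of general constraints.

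We strengthen Theorem 3.3 of [3] to a quantitative statement in $n$ and $m$. The number of intervals is at most a number $U(n,m)$ that comes from McMullen's Upper Bound Theorem [14]. Most of the work goes into the converse. For every product of simplices and polygons we construct a strictly convex problem, on a slightly deformed copy of that product, whose solution passes through *every face of every dimension*. It follows that $U(n,m)$ is the exact worst case when $m\le3$ or $m\ge n-2$. It also follows that as many as $n/\log_2n$ constraints can be imposed while all but a vanishing fraction of the $2^n$ supports give a piece. An LP problem, by comparison, has at most $\binom nm$ pieces. For $4\le m\le n-3$ we do not determine the exact value, but we bound the gap.

To count pieces of the function we must know that different intervals carry different quadratics. This would follow from Theorem 3.7 of [3], but that theorem is false, as a problem in two variables shows. We prove that it holds when the linear term of the objective avoids finitely many hyperplanes, however degenerate the other data are. The exceptional cases have algorithmic consequences. In LP the function can be computed with a fixed number of auxiliary problems per piece (Adler and Monteiro [1]). In CQP, unless P = NP, it cannot be computed in time polynomial in the input size and the number of pieces.

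Section 2 fixes the notation and recalls the results we use. Section 3 contains the proofs; the main result is Theorem 3.11. Section 4 treats the efficient frontier.

## 2 Problem description

We consider

$$(\mathrm{QP}_\lambda)\qquad \min_x\Big\{f(x):=c^Tx+\tfrac12x^TQx\ :\ Ax=b+\lambda\Delta b,\ x\ge0\Big\},$$

where $A$ is an $m\times n$ matrix of rank $m$, $Q$ is symmetric positive semidefinite and $\Delta b\ne0$. Let $\Lambda$ be the set of $\lambda$ for which an optimal solution exists. We assume that $\Lambda$ is nonempty and write $\phi(\lambda)$ for the optimal value. A vector $x$ is optimal if and only if there are $y,s$ with

$$Ax=b+\lambda\Delta b,\qquad A^Ty+s-Qx=c,\qquad x,s\ge0,\qquad x^Ts=0.\tag{1}$$

For fixed $\lambda$ the vector $Qx$ is the same in all solutions of (1), and $\Delta b^Ty$ is a subgradient of $\phi$ at $\lambda$.

We write $\sigma(v)$ for the set of indices with $v_i\neq0$, $e$ for an all–one vector, and $\bar B$ for the complement of an index set $B$. Let $\mathcal B_\lambda$ and $\mathcal N_\lambda$ be the unions of $\sigma(x)$ and of $\sigma(s)$ over all solutions of (1). These sets are disjoint. Together with the set $\mathcal T_\lambda$ of remaining indices they form the *tripartition*. Some solution has $\sigma(x)=\mathcal B_\lambda$ and $\sigma(s)=\mathcal N_\lambda$; it is called *maximal complementary* (Güler and Ye [10]). From [3, Lemmas 2.2 and 3.1, Corollary 3.2, Theorem 3.3] we take the following.

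**Theorem 2.1** *The set $\Lambda$ is a closed interval on which $\phi$ is convex and continuous. The values of $\lambda$ with a given tripartition form an interval, and on it $\phi$ is a polynomial of degree at most two.*

The nonempty interiors of these intervals are the *curvilinearity intervals*. The other interior points of $\Lambda$ are the *transition-points*. We reserve the word *piece* for a maximal open interval on which $\phi$ is a polynomial of degree at most two. A point between two pieces is a *breakpoint*. Thus the breakpoints are the interior points of $\Lambda$ at which $\phi'$ or $\phi''$ does not exist. Every breakpoint is a transition-point. A transition-point that is not a breakpoint will be called *silent*.

Let $\mathrm{Cyc}(n,d)$, $n>d\ge1$, be the convex hull of $n$ points on the curve $(t,t^2,\dots,t^d)$. Let $f_j$ denote the number of $j$–dimensional faces of a polytope, with $f_{-1}=1$ for the empty face. We need the Upper Bound Theorem and the face numbers of $\mathrm{Cyc}(n,d)$ (McMullen [14], Ziegler [19, Chapter 8]).

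**Theorem 2.2** *A $d$–dimensional polytope $R$ with at most $n$ vertices satisfies $f_j(R)\le f_j(\mathrm{Cyc}(n,d))$ for all $j<d$. For $\mathrm{Cyc}(n,d)$ one has*

$$\sum_{j=-1}^{d-1}f_j=\sum_{i=0}^d2^ih_i,\qquad f_{d-1}=\sum_{i=0}^dh_i,\qquad h_i:=\binom{n-d-1+\min\{i,d-i\}}{n-d-1}.$$

From now on $d:=n-m+1$. We define $U(n,1):=2^n-1$ and, for $2\le m\le n$,

$$U(n,m):=\sum_{j=-1}^{d-2}f_j(\mathrm{Cyc}(n,d))=\sum_{i=1}^{d}(2^i-1)\binom{m-2+\min\{i,d-i\}}{m-2}.\tag{2}$$

Clearly $U(n,m)\le2^n$. Finally, $\nu(n,m)$ denotes the largest number of pieces of $\phi$ over all problems $(\mathrm{QP}_\lambda)$ with $n$ variables and $m$ constraints.

## 3 Analysis

We first bound the number of curvilinearity intervals, and then show that generically they are the pieces of $\phi$. After that we construct problems with many pieces. The last subsection concerns the computation of $\phi$.

### 3.1 Basic properties

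On curvilinearity intervals the first set of the tripartition determines the other two.

**Lemma 3.1** *Different curvilinearity intervals have different sets $\mathcal B$.*

**Proof:** Let the intervals $I_0,I_1$ have tripartitions $(\mathcal B,\mathcal N_0,\mathcal T_0)$ and $(\mathcal B,\mathcal N_1,\mathcal T_1)$. Take a maximal complementary solution at a point of each. Both vectors $s$ vanish on $\mathcal B$. Hence every strict convex combination solves (1) for the corresponding $\lambda$, and it has $\sigma(s)=\mathcal N_0\cup\mathcal N_1$. As the intervals are open, this $\lambda$ can be put in either of them. So $\mathcal N_0\cup\mathcal N_1\subseteq\mathcal N_0\cap\mathcal N_1$. The tripartitions are therefore equal, and $I_0=I_1$. □

For an index set $B$ we put

$$E_B:=\{v:\ \sigma(v)\subseteq B,\ Av\in\mathbb R\Delta b\},\qquad X_B:=\{x:\ \sigma(x)\subseteq B,\ Ax-b\in\mathbb R\Delta b\}.$$

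Then $\dim E_B\le d$, and $X_B$ is either empty or a translate of $E_B$.

**Lemma 3.2** *There are at most $U(n,m)$ curvilinearity intervals.*

**Proof:** Two parameter values in a curvilinearity interval give two different vectors $x,x'$ with support $\mathcal B$. In particular $\mathcal B\ne\emptyset$, and for $m=1$ the bound follows from Lemma 3.1.

Let $m\ge2$ and $P:=\{x\ge0: Ax-b\in\mathbb R\Delta b\}$. Choose $\bar x\in P$ whose support $J$ contains the supports of all points of $P$. For $i\in J$ define a linear functional on $E_J$ by $a_i(v):=-v_i/\bar x_i$. The convex hull $R$ of these functionals has at most $n$ vertices and has dimension $d'\le d$.

For $x\in P$ we have $a_i(x-\bar x)=1-x_i/\bar x_i\le1$. Therefore

$$F(x):=\{a\in R:\ a(x-\bar x)=1\}$$

is a face of $R$, possibly empty. It contains $a_i$ exactly when $x_i=0$, so it determines $\sigma(x)$. By Lemma 3.1, different curvilinearity intervals give different faces.

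Take $x,x'$ as in the first paragraph and let $v:=x-x'\ne0$. Every $a\in F(x)$ satisfies $a(v)=0$, whereas some $a_i(v)\ne0$. Hence $F(x)\ne R$. If $F(x)$ is nonempty, the equations $a(v)=0$ and $a(x-\bar x)=1$ are independent, so $\dim F(x)\le d-2$.

It remains to count the proper faces of $R$ of dimension at most $d-2$. For $0\le j<d'$,

$$f_j(R)\le f_j(\mathrm{Cyc}(n,d'))\le f_j(\mathrm{Cyc}(n,d)).$$

The second inequality holds because the vertex sets of the proper faces of $\mathrm{Cyc}(n,d)$ are the zero sets, among the $n$ nodes, of the nonzero polynomials of degree at most $d$ that are nonnegative at all nodes. Adding the empty face and using (2) gives the bound. □

### 3.2 Derivatives and transition-points

Theorem 3.7 of [3] says that silent transition-points do not exist. Here is a counterexample.

**Example 3.3** Minimize $\frac12(x_1^2+x_2^2)$ subject to $x_1-x_2=\lambda$ and $x\ge0$. The solution of (1) is unique and has $y=\lambda$.

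| | $x$ | $s$ | $\mathcal B$ | $\mathcal N$ | $\mathcal T$ |
|---|---|---|---|---|---|
| $\lambda<0$ | $(0,-\lambda)$ | $(-\lambda,0)$ | $\{2\}$ | $\{1\}$ | $\emptyset$ |
| $\lambda=0$ | $(0,0)$ | $(0,0)$ | $\emptyset$ | $\emptyset$ | $\{1,2\}$ |
| $\lambda>0$ | $(\lambda,0)$ | $(0,\lambda)$ | $\{1\}$ | $\{2\}$ | $\emptyset$ |

The tripartition changes at $0$, yet $\phi(\lambda)=\frac12\lambda^2$ everywhere. The proof in [3] takes the average of the solutions at $-1$ and $1$ to be optimal at $0$, and here it is not. ■

In the example one variable leaves $\mathcal B$ just as another enters. This is necessary.

**Lemma 3.4** *Let $\lambda_0$ be a silent transition-point, and let the adjacent curvilinearity intervals $I_-,I_+$ have sets $\mathcal B_-,\mathcal B_+$. Then neither set contains the other.*

**Proof:** We use the identity

$$f(x')-f(x)=s^T(x'-x)+\tfrac12(x'-x)^TQ(x'-x),\tag{3}$$

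which is valid whenever $Ax'=Ax$ and $A^Ty+s-Qx=c$.

By symmetry it suffices to exclude $\mathcal B_-\subseteq\mathcal B_+$. Assume this inclusion. Take maximal complementary solutions at two points $\lambda_1,\lambda_2\in I_+$ and extend them affinely to $(x(\lambda),y(\lambda),s(\lambda))$, $\lambda\in\mathbb R$. These vectors satisfy the linear equations in (1). Moreover $\sigma(x(\lambda))\subseteq\mathcal B_+$, and $s(\lambda)$ vanishes on $\mathcal B_+$. The polynomial $f(x(\lambda))$ equals $\phi(\lambda)$ between $\lambda_1$ and $\lambda_2$. Since $\lambda_0$ is silent, it also equals $\phi(\lambda)$ on $I_-$.

Let $\tilde x$ be optimal at some $\lambda\in I_-$. Apply (3) to $\tilde x$ and $x(\lambda)$. The left side and the linear term vanish, so $Q\tilde x=Qx(\lambda)$. For small $\theta>0$ put

$$\hat x:=(1-\theta)\tilde x+\theta x(\lambda_1),\qquad \hat\lambda:=(1-\theta)\lambda+\theta\lambda_1\in I_-.$$

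Then $\hat x$ is feasible at $\hat\lambda$, has support $\mathcal B_+$, and satisfies $Q\hat x=Qx(\hat\lambda)$. By (3), $f(\hat x)=f(x(\hat\lambda))=\phi(\hat\lambda)$. Thus $\hat x$ is optimal, and $\mathcal B_+\subseteq\mathcal B_-$. This contradicts Lemma 3.1. □

We can now give a corrected version of Theorem 3.7 of [3].

**Theorem 3.5** *For any $A,Q,b,\Delta b$ there is a finite union $H$ of hyperplanes in $\mathbb R^n$ with the following property. If $c\notin H$ and $\Lambda\neq\emptyset$, then no transition-point is silent, so the curvilinearity intervals are exactly the pieces of $\phi$.*

**Proof:** Let $g:=A^T\Delta b/\|\Delta b\|^2$, so that $Av=(g^Tv)\Delta b$ whenever $Av\in\mathbb R\Delta b$. Let $W_B:=\{v:\sigma(v)\subseteq B,\ Av=0,\ Qv=0\}$. Consider the following sets:

(a) $W_B^\perp$, for each $B$ with $W_B\ne\{0\}$;

(b) $-QX_C+\mathbb Rg+E_B^\perp$, for each $C\subseteq B$ with $X_C\ne\emptyset$ and $\dim E_B\ge\dim E_C+2$.

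A set in (b) has dimension at most $\dim E_C+1+n-\dim E_B\le n-1$. So these are finitely many proper affine subspaces, and we choose $H$ to contain them. Let $c\notin H$.

We first show that the optimal $x$ is unique for each $\lambda\in\Lambda$. The difference of two optimal solutions lies in $W_B$ with $B=\mathcal B_\lambda$. Every $v\in W_B$ satisfies $c^Tv=(A^Ty+s-Qx)^Tv=0$. By (a), $W_B=\{0\}$.

Suppose that $\lambda_0$ is silent, with $I_\pm$ and $\mathcal B_\pm$ as in Lemma 3.4. Put $B:=\mathcal B_-\cup\mathcal B_+$ and $C:=\mathcal B_-\cap\mathcal B_+$. The solutions $(\lambda,x,y,s)$ of (1) with $\sigma(x)\subseteq\mathcal B_+$ and $s_{\mathcal B_+}=0$ form a polyhedron. Its projection on the $\lambda$–axis is closed and contains $I_+$, hence contains $\lambda_0$. The same holds for $\mathcal B_-$. By uniqueness we obtain solutions $(x,y^\pm,s^\pm)$ at $\lambda_0$ with a common $x$, where $\sigma(x)\subseteq C$ and $s^\pm$ vanishes on $\mathcal B_\pm$.

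Since $\phi$ is differentiable at $\lambda_0$, we have $\Delta b^Ty^-=\Delta b^Ty^+=:\mu$. The vector $w:=c+Qx-\mu g$ therefore satisfies

$$w^Tv=(s^-)^Tv=(s^+)^Tv\qquad\text{for all }v\in E_B.\tag{4}$$

Let $x^\pm$ be the optimal solution at some point of $I_\pm$, and put $v^\pm:=x^\pm-x\in E_B$. By (4),

$$(s^-)^Tx^+=(s^-)^Tv^+=(s^+)^Tv^+=0.$$

So $s^-$ vanishes on $\mathcal B_+$ as well, and (4) gives $w\in E_B^\perp$. Hence $c\in-QX_C+\mathbb Rg+E_B^\perp$.

By Lemma 3.4 the sets $\mathcal B_+\setminus\mathcal B_-$ and $\mathcal B_-\setminus\mathcal B_+$ are both nonempty. On the first, $v^+$ is positive and $v^-$ is zero; on the second it is the other way around. Thus $v^+,v^-$ are independent modulo $E_C$, and $c$ lies in one of the sets (b). This is a contradiction. □

### 3.3 Problems with many pieces

For the constructions it is convenient to put the parameter in the objective. A *model* is a problem

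$$\min_x\Big\{c^Tx+\tfrac12x^TQx-\mu g^Tx\ :\ Dx=\bar b,\ x\ge0\Big\},\qquad\mu\in\mathbb R,$$

in which $Q$ is positive definite and $D$ has $k\ge0$ rows. If the column submatrix $D_B$ has rank $k$, the square system

$$Dx=\bar b,\qquad s=Qx+c-\mu g-D^Ty,\qquad x_{\bar B}=0,\qquad s_B=0\tag{5}$$

is nonsingular, and its solution is affine in $\mu$. The *window* of such a set $B$ is the open interval of those $\mu$ for which $x_B>0$ and $s_{\bar B}>0$. The model *visits* $B$ if the window is nonempty. A given point of a window stays in it under all sufficiently small changes of the data.

**Lemma 3.6** *Given a model, let $A$ be $D$ with the row $g^T$ appended, let $b=(\bar b,0)$, and let $\Delta b$ be the last unit vector.*

*(i) If $B$ is visited and $g_B$ is not in the row space of $D_B$, then $(B,\bar B,\emptyset)$ is the tripartition of a curvilinearity interval of $(\mathrm{QP}_\lambda)$.*

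*(ii) If the model visits $p\geq 1$ sets with more than $k$ elements, then some problem with $n$ variables, $k+1$ constraints and positive definite $Q$ has at least $p$ pieces.*

**Proof:** (i) The matrix $A$ has rank $k+1$. For $\mu$ in the window, $(x,(y,\mu),s)$ solves (1) with $\lambda=g^Tx$, and $x+s>0$. Differentiating (5) with respect to $\mu$ gives $g^T\dot x=\dot x^TQ\dot x$. The assumption on $g_B$ implies $\dot x\ne0$. So $\lambda$ increases strictly on the window.

(ii) Perturb $g$ slightly so that (i) applies to all $p$ sets. Then perturb $c$ slightly so that Theorem 3.5 applies. □

A *clock* for a family of visited sets is an affine function $\tau(x,y,\mu)$ which, evaluated along the solution of (5), changes sign in the window of every set of the family. Since $s$ is affine in $(x,y,\mu)$, a clock may also involve $s$.

The next lemma uses the clock of one model as the parameter of another. It is a quadratic counterpart of the deformed products of Amenta and Ziegler [2]. Their construction concerns paths through vertices, while here faces of all dimensions are involved. For this purpose we allow the clock to depend on the dual variables.

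**Lemma 3.7** *Suppose that a model with $n$ variables and $k$ constraints visits a family $\mathcal F$ and has a clock for it. Suppose that a second model, with $n'$ other variables and $k'$ constraints, visits a family $\mathcal F'$. Then some model with $n+n'$ variables and $k+k'$ constraints visits $B\cup B'$ for all $B\in\mathcal F$ and $B'\in\mathcal F'$.*

**Proof:** Mark the data of the second model by primes, call its variables $z$, and write the clock as $\tau=p^Tx+a^Ty+\alpha\mu+\beta$. Choose a point $\mu'_{B'}$ in the window of each $B'\in\mathcal F'$. On the window of each $B\in\mathcal F$ the values of $\tau$ cover a neighborhood of $0$. So for $K$ large enough, every pair $B,B'$ has a point $\mu_{B,B'}$ in the window of $B$ at which $K\tau=\mu'_{B'}$.

For $\epsilon>0$ consider the objective

$$c^Tx+\tfrac12x^TQx-\mu g^Tx+\epsilon\Big(c'^Tz+\tfrac12z^TQ'z-K(p^Tx+\alpha\mu+\beta)\,g'^Tz\Big)$$

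and the constraints

$$Dx+\epsilon K(g'^Tz)\,a=\bar b,\qquad D'z=\bar b',\qquad x,z\ge0.\tag{6}$$

The Schur complement of $Q$ in the Hessian is $\epsilon Q'-\epsilon^2K^2(p^TQ^{-1}p)\,g'g'^T$. It is positive definite for small $\epsilon$, so we have a model. The constraint matrix is block triangular, and its columns in $B\cup B'$ have rank $k+k'$.

Write the multipliers as $(y,\epsilon y')$ and the dual slacks as $(s,\epsilon s')$. The dual equations become

$$\begin{aligned}s&=Qx+c-\mu g-D^Ty-\epsilon K(g'^Tz)\,p,\\ s'&=Q'z+c'-K\tau(x,y,\mu)\,g'-D'^Ty'.\end{aligned}\tag{7}$$

Fix $B,B'$ and $\mu=\mu_{B,B'}$. Take the equations in (6) and (7) together with the zero pattern of $B\cup B'$. At $\epsilon=0$ this square system is block triangular and nonsingular. It consists of (5) for $B$ at $\mu_{B,B'}$, followed by (5) for $B'$ at $K\tau=\mu'_{B'}$. Hence $x_B$, $s_{\bar B}$, $z_{B'}$ and $s'_{\bar B'}$ are positive. By continuity they remain positive for small $\epsilon>0$. There are finitely many pairs, so one $\epsilon$ serves for all. □

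We need two kinds of factors: simplices and polygons. The simplex is derived from a problem on the orthant. The next lemma is a variant of the triangular examples of Murty [15] and Fathi [5]. It differs from them in that $r$ is prescribed and in that one extra equation, which will provide the clock, can be met for every support.

**Lemma 3.8** *Let $r_1<\dots<r_n$ and $\theta:=r_n+1$. Choose $\gamma>1$ with $(\theta-r_1)/(\gamma-1)<r_i-r_{i-1}$ for $2\le i\le n$. Define*

$$V_{ii}:=\omega^i,\qquad V_{ij}:=\gamma\,\omega^{\min\{i,j\}}\quad(i\ne j).$$

*For all sufficiently large $\omega$ the matrix $V$ is positive definite, and for every index set $B$ the square system*

$$s=Vx-r+te,\qquad x_{\bar B}=0,\qquad s_B=0,\qquad t+\gamma\sum_i\omega^ix_i=\theta\tag{8}$$

*in $(x,s,t)$ is nonsingular and its solution has $x_B>0$ and $s_{\bar B}>0$.*

**Proof:** For $i\ne j$ we have $V_{ij}/\sqrt{V_{ii}V_{jj}}=\gamma\omega^{-|i-j|/2}$, which tends to $0$. This gives positive definiteness. With $\xi_i:=\omega^ix_i$ the first equation reads

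$$s_i=\xi_i+\gamma\sum_{j<i}\xi_j+\gamma\sum_{j>i}\omega^{i-j}\xi_j+t-r_i.$$

By continuity it suffices to treat the limiting system, in which the sum over $j>i$ is absent. Put $t_i:=t+\gamma\sum_{j<i}\xi_j$. The system then says that $t_{n+1}=\theta$ and

$$s_i+(\gamma-1)\xi_i=t_{i+1}-r_i,\qquad t_i=t_{i+1}-\gamma\xi_i.$$

It is solved uniquely for $i=n,\dots,1$. We claim that $r_i<t_{i+1}\le\theta$ for all $i$, which gives the required signs.

The claim holds for $i=n$. Assume it for some $i\ge2$. If $i\notin B$, then $t_i=t_{i+1}$. If $i\in B$, then $t_i=r_i-\xi_i$ with

$$0<\xi_i=\frac{t_{i+1}-r_i}{\gamma-1}<r_i-r_{i-1}.$$

In both cases $r_{i-1}<t_i\le\theta$. □

To pass to the simplex we divide each solution by the sum of its entries. This is the classical rescaling that produces a tangency portfolio; Schmelzer and Hastie [18] use it to relate the efficient frontier to the nonnegative Lasso.

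**Lemma 3.9** *With $V$ and $r$ as in Lemma 3.8, the model*

$$\min_x\{\tfrac12x^TVx-\mu r^Tx\ :\ e^Tx=1,\ x\ge0\}$$

*visits all $2^n-1$ nonempty sets, each at some $\mu>0$, and has a clock for them.*

**Proof:** Let $(x,s,t)$ solve (8) for $B\ne\emptyset$, and put $\mu:=1/e^Tx>0$. Then $(\mu x,-\mu t,\mu s)$ solves (5), so $\mu$ lies in the window of $B$. At this solution the function

$$\tau(x,y,\mu):=\gamma\sum_i\omega^ix_i-y-\theta\mu$$

vanishes. Along the solution of (5) it is affine in $\mu$. Suppose that it vanished identically. The solution of (5) at $\mu=0$, with $t:=-y$, would then solve the homogeneous version of (8) and have $e^Tx=1$. This contradicts nonsingularity. So $\tau$ changes sign in the window. □

**Lemma 3.10** *For $n\ge3$ there is a model with $n$ variables and $n-2$ constraints whose feasible set is an $n$–gon, which visits the supports of all $2n+1$ nonempty faces, and which has a clock for them.*

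**Proof:** Take points $v_1,\dots,v_n$ from left to right on an increasing, strictly concave curve. Translate their convex hull so that the origin is an interior point, $v_{n-1}$ is below the horizontal axis and $v_n$ is above it. Edge $i$ joins $v_i$ to $v_{i+1}$, where $v_{n+1}=v_1$. Its outer normal $u_i$ has second coordinate $u_{i2}>0$ for $i<n$, while $u_{n2}<0$. The axis enters the polygon at a point $p_-$ of edge $n-1$ and leaves it at a point $p_+$ of edge $n$.

Let $x$ be the vector of slacks of a point $w=(\xi,\eta)$ in the $n$ edge inequalities. This identifies the plane with a set $\{x:Dx=\bar b\}$, where the $n-2$ rows of $D$ form a basis of the linear dependencies among the $u_i$. Extend $w$ to an affine function of $x\in\mathbb R^n$ and minimize

$$\tfrac12\|w-(\mu,0)\|^2+\tfrac12\|Dx-\bar b\|^2$$

subject to $Dx=\bar b$, $x\ge0$. Up to terms free of $x$ this is a model. If $B$ is the support of a face, the normals $u_i$ with $i\notin B$ are independent, so $D_B$ has rank $n-2$. After elimination of $y$, the dual equation in (5) is

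$$(\mu,0)=w+\sum_is_iu_i.$$

For the support of edge $i$ this gives $s_i=-\eta/u_{i2}$. Hence the window of an edge $i<n$ corresponds to its part below the axis, and the window of edge $n$ to its part above the axis. The window of a vertex is where the axis meets the interior of the normal cone placed at that vertex. So the windows occur in the order

$$v_1,\ \text{edge }1,\ v_2,\ \dots,\ v_{n-1},\ \text{edge }n-1,\ \text{interior},\ \text{edge }n,\ v_n.$$

The vector $(-1,0)$ is a positive combination of $u_1$ and $u_n$, so $s_1$ and $s_n$ grow linearly as $\mu\to-\infty$. Likewise $s_{n-1}$ and $s_n$ grow linearly as $\mu\to+\infty$.

Let $\tau:=\xi+\sum_i\alpha_is_i$. It is negative at $p_-$ and positive at $p_+$, whatever the $\alpha_i$ are. We choose these coefficients in three steps.

1. On an edge $i\le n-2$ we have $\tau/|\eta|=\xi/|\eta|+\alpha_i/u_{i2}$. The edge lies below the axis and is traversed clockwise around the origin, so $\xi/|\eta|$ strictly decreases. Choose $\alpha_i$ so that $\tau$ is positive at the start of the edge and negative at its end.
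2. Choose $\alpha_n$ so negative that $\tau<0$ at the end of the window of edge $n$, and also as $\mu\to-\infty$.
3. Choose $\alpha_{n-1}$ so large that $\tau>0$ at the start of the window of edge $n-1$, and also as $\mu\to+\infty$.

No step affects the signs obtained earlier. Now $\tau$ changes sign in every window. □

We are ready for the main result.

**Theorem 3.11** *Let $1\le m\le n$ and $d=n-m+1$.*

*(i) Every problem $(\mathrm{QP}_\lambda)$ has at most $U(n,m)$ curvilinearity intervals. In particular $\nu(n,m)\le U(n,m)$.*

*(ii) If $m\le3$ or $m\ge n-2$, then $\nu(n,m)=U(n,m)$. Explicitly,*

$$\nu(n,1)=2^n-1,\qquad\nu(n,2)=2^n-n-1,$$
$$\nu(n,3)=(2^{\lfloor n/2\rfloor}-1)(2^{\lceil n/2\rceil}-1)-\lfloor n^2/4\rfloor,$$
$$\nu(n,n-2)=4n-5,\qquad\nu(n,n-1)=n+1,\qquad\nu(n,n)=1.$$

*(iii) Uniformly for $m\le n/\log_2n$ we have $\nu(n,m)=\big(1-O(1/\log n)\big)2^n$.*

*(iv) In all cases $\nu(n,m)\ge10^{-\min\{m,d\}}\,U(n,m)$.*

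*The lower bounds are achieved with positive definite $Q$.*

**Proof:** Part (i) is Lemma 3.2. For $m=1$ take the model without equality constraints that has $Q=V$, $c=-r$ and $g=e$. By Lemma 3.8, with $\mu=-t$, it visits every set. Lemma 3.6 gives $\nu(n,1)=2^n-1$. From now on $m\ge2$.

Consider any list of models from Lemmas 3.9 and 3.10 with $n$ variables and $m-1$ constraints in total. Combine them by Lemma 3.7, each time using a new factor as the first model and the product built so far as the second. The result visits the support $B$ of every nonempty face of the product of the feasible sets. That face has dimension $|B|-(m-1)$. By Lemma 3.6,

$$\nu(n,m)\ \ge\ \text{the number of faces of positive dimension of the product.}\tag{9}$$

In particular, for positive integers with $n_1+\dots+n_{m-1}=n$, simplices give

$$\nu(n,m)\ge\prod_i(2^{n_i}-1)-\prod_in_i.\tag{10}$$

(ii) Let $h(t):=\sum_ih_it^i$, so that $U(n,m)=h(2)-h(1)$. For $m=2$ we have $h(t)=1+t+\dots+t^{n-1}$. For $m=3$ we have $h_i=1+\min\{i,d-i\}$, and hence

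$$h(t)=(1+t+\dots+t^{n_1-1})(1+t+\dots+t^{n_2-1}),\qquad n_1=\lfloor n/2\rfloor,\quad n_2=\lceil n/2\rceil.$$

In both cases the right side of (10) equals $U(n,m)$.

Now let $m\ge4$. For $d=1,2,3$ formula (2) gives $1$, $n+1$ and $4n-5$. The first value follows from (10), and the second from (9) for an $n$–gon. For the third, the product of a segment and an $(n-2)$–gon has

$$3(2n-3)-2(n-2)=4n-5$$

faces of positive dimension.

(iii) Choose all $n_i\ge j:=\lfloor n/(m-1)\rfloor$. The function $t2^{-t}$ is nonincreasing on the positive integers and less than $1$. So (10) gives

$$2^{-n}\nu(n,m)\ge1-(m-1)2^{-j}-j2^{-j}.$$

Since $j\ge\log_2n-1$, the subtracted terms are at most $2/\log_2n$ and $O(\log n/n)$ respectively.

(iv) Suppose first that $m-1\le d$. Then we can take all $n_i\ge2$. In that case $2^{n_i}-1\ge\frac342^{n_i}$ and $n_i\le\frac23(2^{n_i}-1)$, so

$$\nu(n,m)\ge\tfrac13\big(\tfrac34\big)^{m-1}2^n\ge4^{-(m-1)}U(n,m).$$

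This suffices, as $m-1\le\min\{m,d\}$.

Otherwise $n>2d$, and by (ii) we may assume $d\ge2$. Put $l:=\lfloor d/2\rfloor$. Use $l$ polygons of nearly equal size, and in addition a segment if $d$ is odd. The polygons share at least $\max\{4l,n/2\}$ variables, so each has at least $\max\{4,n/(4l)\}$ edges. By (9), $\nu(n,m)\ge(n/(4l))^l$. On the other hand, with $\mathrm e$ Euler's number,

$$U(n,m)\le2^{d+1}\binom nl\le2^{d+1}(\mathrm en/l)^l.$$

The ratio is at most $2^{d+1}(4\mathrm e)^{d/2}\le10^d$. □

### 3.4 Computing the optimal value function

The algorithm of [3] moves from one transition-point to the next. By Theorem 3.5 it needs one iteration per piece if $c\notin H$. We now show that for general $c$ it can need exponentially many iterations on a single piece, and that, unless P = NP, no other method is polynomial in the input size and the number of pieces.

For a positive definite matrix $V$ let $\psi(V,q):=\min_{z\ge0}\{\frac12z^TVz-q^Tz\}$. Quadratic programming duality gives

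$$\min_{v\ge0}\ \tfrac12(v+q)^TV^{-1}(v+q)=-\psi(V,q).$$

We use this to let two optimal value functions cancel. Let $V$ have order $N$ and let $q(\lambda)=q_0+\lambda q_1$. Let $V'$ and $q'(\lambda)$ be their restrictions to the first $N'\le N$ indices. With $M:=1+q_1^TV^{-1}q_1$, consider

$$\min_{z,v,t\ge0}\Big\{\tfrac12z^TVz-q(t)^Tz+\tfrac12Mt^2+\tfrac12\big(v+q'(t)\big)^TV'^{-1}\big(v+q'(t)\big)\ :\ t=\lambda\Big\}.\tag{11}$$

Up to an additive constant this is a problem $(\mathrm{QP}_\lambda)$ with $m=1$. Its Hessian is positive definite by the choice of $M$. Its optimal value for $\lambda\ge0$ is

$$\psi(V,q(\lambda))-\psi(V',q'(\lambda))+\tfrac12M\lambda^2.\tag{12}$$

**Example 3.12** Let $N'=N$, take $V$ and $r$ from Lemma 3.8, and let $q(\lambda)=r-(\lambda-\lambda_0)e$ with $\lambda_0$ large. Each of the $2^N$ supports of $z$ occurs on an interval of positive values of $\lambda$, while (12) equals $\frac12M\lambda^2$. This problem has $2N+1$ variables, one piece, and at least $2^N-1$ silent transition-points. ■

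The next proof hides a search along such a path. That long parametric or pivoting paths can encode NP–hard questions is known from Disser and Skutella [4]. The simulation of a circuit by a quadratic program with geometrically decreasing weights was used, for nonconvex problems, by Fearnley et al. [6]. The cancellation in (12) is what turns these ideas into a statement about $\phi$.

**Theorem 3.13** *For rational data it is NP–hard to decide whether $\phi$ has a breakpoint, even if $m=2$, $Q$ is positive definite and $\Lambda=[0,1]$. Hence, unless P = NP, no algorithm lists the pieces of $\phi$ in time polynomial in the input size and the number of pieces.*

**Proof:** Given a graph on $\{1,\dots,k\}$ and an integer $\kappa\ge1$, it is NP–complete to decide whether some cut has at least $\kappa$ edges (Garey et al. [7]). Write $a^+:=\max\{a,0\}$. For $\lambda\in[0,1]$ put $T_0:=\lambda$ and

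$$\beta_i:=(3T_{i-1}-1)^+-(3T_{i-1}-2)^+,\qquad T_i:=3T_{i-1}-2\beta_i\qquad(i=1,\dots,k).$$

Always $\beta\in[0,1]^k$. Each $\delta\in\{0,1\}^k$ occurs as $\beta$, namely at $\lambda=\sum_i2\delta_i3^{-i}$. Also $\beta=0$ for $\lambda\le3^{-k}$. Define

$$G(\lambda):=1-2\kappa+2\sum_{\text{edges }ij}\big((\beta_i-\beta_j)^++(\beta_j-\beta_i)^+\big).$$

The sum is convex in $\beta$, so its maximum over the cube is the size of a largest cut. Therefore $G\le-1$ on $[0,1]$ if no cut has $\kappa$ or more edges. Otherwise $G\ge1$ somewhere. In both cases $G\le-1$ on $[0,3^{-k}]$.

List the arguments of all the operations $(\cdot)^+$ in order of evaluation, followed by $G$, as a vector $a\in\mathbb R^N$. Then

$$a=p+\lambda u+La^+,\qquad a_N=G(\lambda),$$

with $L$ strictly lower triangular. The entries of $p,u,L$ are integers bounded in absolute value by an integer $\ell\ge1$ of polynomial bit size. Put $\rho:=(1+\ell)^N$ and $\epsilon:=1/(8N^2\ell^2\rho^2)$, and define

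$$V_{ii}:=\epsilon^i,\qquad V_{ij}=V_{ji}:=-\epsilon^iL_{ij}\quad(j<i),\qquad q(\lambda)_i:=\epsilon^i(p_i+\lambda u_i).$$

After symmetric scaling to unit diagonal, the off–diagonal entries of $V$ have absolute value at most $\ell\sqrt\epsilon<1/N$. So $V$ is positive definite.

Let $z$ attain $\psi(V,q(\lambda))$. Dividing the $i$th optimality condition by $\epsilon^i$ shows that $z=\tilde a^+$, where

$$\tilde a=p+\lambda u+(L+S)z.$$

Here $S$ is strictly upper triangular, with $S_{ji}=\epsilon^{i-j}L_{ij}$ for $j<i$. With absolute values taken entrywise,

$$|\tilde a-a|\le|L|\,|\tilde a-a|+|S|\,|\tilde a|.$$

The matrix $(I-|L|)^{-1}$ is nonnegative and has row sums at most $\rho$. Consequently $\|a\|_\infty\le2\ell\rho$, and

$$\|\tilde a-a\|_\infty\le\rho N\ell\epsilon\,\|\tilde a\|_\infty\le\tfrac14+\tfrac18\|\tilde a-a\|_\infty.$$

Thus $\|\tilde a-a\|_\infty<1$. It follows that $z_N=0$ when $G\le-1$, and $z_N>0$ when $G\ge1$.

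Form (11) with $N'=N-1$. Add a variable $t'\ge0$, the term $\frac12t'^2$ and the constraint $t+t'=1$. The resulting problem is computable in polynomial time. It has $m=2$, a positive definite Hessian and $\Lambda=[0,1]$. By (12), $\phi$ differs by a quadratic polynomial from

$$\chi(\lambda):=\psi(V,q(\lambda))-\psi(V',q'(\lambda)).$$

Since $z$ is unique, $\chi(\lambda)=0$ if and only if $z_N=0$. If there is no cut with at least $\kappa$ edges, then $\chi$ vanishes identically. Otherwise $\chi$ vanishes on $[0,3^{-k}]$ but not on all of $[0,1]$, so $\phi$ has a breakpoint. This proves NP–hardness.

An algorithm as in the last assertion would decide the question in polynomial time. Run it for the time it is allowed on a problem with one piece, and answer that there is a breakpoint unless it stops with one piece. □

## 4 Application to mean–variance models

For $n$ assets with expected returns $r$ and covariance matrix $V$, the model without short sales is

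$$\min_x\Big\{\tfrac12x^TVx\ :\ e^Tx=1,\ r^Tx=\lambda,\ x\ge0\Big\}.$$

A portfolio is *efficient* if no other portfolio improves its return or its variance without worsening the other. The efficient frontier is the part of $\phi$ that belongs to efficient portfolios. For nonconstant $r$ this is a problem with $m=2$. Its worst case turns out to be the same as that of a general problem with two constraints. Moreover, it occurs for arbitrary distinct returns and for assets that are almost uncorrelated.

**Theorem 4.1** *Let $n\ge2$. The efficient frontier has at most $2^n-n-1$ pieces. For every $r$ with distinct entries and every $\delta>0$ there is a positive definite $V$, with all correlations between different assets in $(0,\delta)$, such that*

*(i) every nonempty set of assets is the support of an efficient portfolio;*

*(ii) the efficient frontier has exactly $2^n-n-1$ pieces.*

**Proof:** If $r$ is constant, $\Lambda$ is a single point. Otherwise the upper bound is Theorem 3.11(i) with $m=2$.

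Order the assets by return and take $V$ from Lemma 3.8. Choose $\omega$ so large that the correlations $\gamma\omega^{-|i-j|/2}$ are less than $\delta$. By Lemma 3.9 every nonempty set $B$ is visited at some $\mu>0$. This remains true after a small term $c^Tx$ is added to the objective, and we choose $c$ outside the set $H$ of Theorem 3.5.

On the hyperplane $e^Tx=1$, adding this term is the same as replacing $V$ by $\tilde V:=V+ce^T+ec^T$. For small $c$ the matrix $\tilde V$ is positive definite and has its correlations in $(0,\delta)$. A portfolio that minimizes $\frac12x^T\tilde Vx-\mu r^Tx$ with $\mu>0$ is efficient. This proves (i) for $\tilde V$.

If $|B|\ge2$, then $r_B$ is not a multiple of $e_B$. By Lemma 3.6(i), each of these $2^n-n-1$ sets gives a curvilinearity interval, and the positive part of its window gives a subinterval of efficient returns. By Theorem 3.5 these intervals are different pieces. □

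The variances in this construction differ widely. The theorem is a worst–case statement and does not describe typical market data.

**Example 4.2** For $n=3$ the maximum is four pieces. It is reached with small integers by Fathi's matrix [5] and suitable returns:

$$V=\begin{bmatrix}1&2&2\\2&5&6\\2&6&9\end{bmatrix},\qquad r=\begin{pmatrix}0&6&7\end{pmatrix}^T.$$

| | $\mathcal B$ | $\mathcal N$ | $\mathcal T$ | $2\phi(\lambda)$ |
|---|---|---|---|---|
| $0<\lambda<7/15$ | $\{1,3\}$ | $\{2\}$ | $\emptyset$ | $1+2\lambda/7+6\lambda^2/49$ |
| $7/15<\lambda<3/2$ | $\{1,2,3\}$ | $\emptyset$ | $\emptyset$ | $(61+22\lambda+3\lambda^2)/62$ |
| $3/2<\lambda<6$ | $\{1,2\}$ | $\{3\}$ | $\emptyset$ | $1+\lambda/3+\lambda^2/18$ |
| $6<\lambda<7$ | $\{2,3\}$ | $\{1\}$ | $\emptyset$ | $5+2(\lambda-6)+2(\lambda-6)^2$ |

The three single assets are optimal at $\lambda=0$, $6$ and $7$. Since $\phi$ is strictly increasing, all seven supports belong to efficient portfolios. ■

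## 5 Concluding remarks

The finiteness theorem of [3] has been sharpened to a bound that is exact for $m\le3$ and for $m\ge n-2$, and asymptotically exact for $m\le n/\log_2n$. The identification of transition-points with breakpoints holds for generic $c$ but fails in general.

The value of $\nu(n,m)$ for $4\le m\le n-3$ remains open. It need not equal $U(n,m)$: in the related problem of monotone paths on polytopes, Pfeifle and Ziegler [17] showed that the bound from the Upper Bound Theorem is not always attained. It would be of interest to know whether $\nu(n,m)=(1-o(1))2^n$ persists when $m$ is a small constant fraction of $n$. Our reduction in Theorem 3.13 uses numbers of exponential magnitude, so it also leaves open whether finding a breakpoint is strongly NP–hard.
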